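# Balancing Compositional Reasoning Questions: A Tight Trade-off Between Size and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Yehudai, Amsel and Bruna introduced Compositional Reasoning Questions (CRQs), trees in which every node selects the answer of one child by an argmax. Their deep transformer spends one layer per level of the tree, and their chain of thought spends one token per node. Can a question always be rewritten so that both costs are small? We prove that it cannot, and we determine the trade-off. For $D$ above a constant multiple of $\log n$, the smallest CRQ of depth $D$ that computes the parity of $n$ bits has $n^{1+\Theta(1/\log(D/\log n))}$ nodes, up to constant factors. Thus logarithmic depth forces a polynomial increase in size, and linear size forces polynomial depth. The lower bound is unconditional. It holds for every vocabulary and dimension, even if each node may apply an arbitrary function to the answer it selects. Conversely, every CRQ of fixed vocabulary and dimension can be balanced at this cost. We also give an explicit function that requires superquadratic size at logarithmic depth.

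## 1 Introduction

The cost of answering a multi-step question depends on how it is broken into steps. Yehudai, Amsel and Bruna [2025], henceforth YAB, formalize such a breakdown as a Compositional Reasoning Question. This is a tree labeled by vectors, in which each node returns the child's answer that has the largest inner product with its own label. For a CRQ of size $S$ and depth $D$, they construct a transformer with about $D$ layers, and a shallow transformer that generates $S$ chain of thought (CoT) tokens.

Their table comparing the architectures assumes that the depth is logarithmic. For Boolean and arithmetic formulas, this assumption costs at most a small polynomial increase in size, and one could hope that for CRQs it costs nothing. The labels are vectors, so a rewritten question is free to use extra coordinates to store partial computations.

Consider the question

- *What is $x_1+x_2+\dots+x_n$ modulo $2$?*

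With addition nodes, which YAB allow in their *general* CRQs, it has a tree of size $2n-1$ and depth $\lceil\log n\rceil$. With argmax nodes, their reduction from Boolean formulas needs $\Omega(n^2)$ nodes [Khrapchenko, 1971]. We show that argmax nodes can do much better than $n^2$, but that no choice of dimension lets them match addition nodes (Table 1).

**Table 1:** The smallest CRQ for the parity of $n$ bits. Here $C$ is a sufficiently large constant, and $a>1$ and $\gamma>0$ are constants.

| Depth (layers in YAB's deep transformer) | Size (tokens in YAB's chain of thought) |
|---|---|
| $C\log n$ | $n^{1+\Theta(1/\log C)}$ |
| $(\log n)^{a}$ | $n^{1+\Theta(1/\log\log n)}$ |
| $2^{\sqrt{\log n}}$ | $n\cdot 2^{\Theta(\sqrt{\log n})}$ |
| $n^{\gamma}$ | $\Theta(n)$ |

We make the following contributions:

1. In Section 4, we bound the sensitivity of a CRQ in terms of the shape of its tree alone (Theorem 4.2). This gives the lower bounds of Table 1, and extends them to majority and to approximate computation (Corollary 4.4).
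2. In Section 5, we show how to balance any CRQ of fixed vocabulary and dimension (Theorem 5.2). The construction is optimal up to the constant in the exponent (Theorem 5.3).
3. In Section 6, we give an explicit function on $N$ bits whose CRQs of logarithmic depth have size $N^{2+\Omega(1)}$ (Theorem 6.1).

These results determine how far YAB's constructions can be improved by rewriting the question. They also separate CRQs from general CRQs at logarithmic depth. They are not lower bounds against arbitrary transformers, which need not follow any tree.

## 2 Related Work

**Transformers on trees.** YAB prove that CRQs are $\mathsf{NC}^1$-hard, and solve them with deep transformers, RNNs and CoT. Their general CRQs are designed to include the arithmetic expressions of Feng et al. [2023]. Dutta et al. [2026] give CoT constructions for measures of branching in trees. Unconditional lower bounds are known for the depth of decoders [Chen et al., 2024] and for the length of CoT under hard attention [Amiri et al., 2025]. All of these works fix the task and vary the network. We vary the tree that expresses the task.

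**Balancing formulas.** Spira [1971] and Brent [1974] showed that formulas can be given logarithmic depth at a polynomial cost in size. Bshouty, Cleve and Eberly [1995] and Bonet and Buss [1994] obtained size $S^{1+\epsilon}$ at depth $2^{O(1/\epsilon)}\log S$. Our construction follows their strategy of cutting the tree into many pieces at once. The lower bounds for balancing Boolean formulas that we know of [Commentz-Walter, 1979; Commentz-Walter and Sattler, 1980] do not force a polynomial increase in size. For CRQs, we show that both the polynomial increase and the exponential dependence on $1/\epsilon$ are necessary.

**Lower bounds for parity.** Khrapchenko [1971] proved that parity needs $n^2$ leaves over $\{\land,\lor,\lnot\}$. We use the spectral form of his measure [Koutsoupias, 1993; Laplante et al., 2006; Aaronson et al., 2021]. We bound it by placing weights on inputs, as in the dual of the adversary method [Špalek and Szegedy, 2006].

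The closest results concern Boolean gates of bounded arity that are monotone up to negating inputs. Chockler and Zwick [2001] show that formulas over such gates shrink under restrictions, and Sergeev [2021] obtains the bound $n^{1+\Theta(1/\log k)}$ for parity at arity $k$. Our setting differs in two ways. First, an edge of a CRQ can carry unboundedly many values. Second, parity has CRQs of linear size, so any lower bound must use the depth. We know of no earlier superlinear bound for parity in this model.

## 3 Problem Formulation and Preliminaries

**Notation.** Logarithms are base $2$. Trees are rooted and ordered. The *size* of a tree is its number of nodes, and its *depth* is the largest distance from the root. A tree is *binary* if every node has at most two children.

### 3.1 CRQ programs

In a CRQ, every node $v$ has a label $\mathbf q_v\in\Gamma^d$, where $\Gamma\subset\mathbb R$ is a finite vocabulary. The answer $\mathcal A(v)$ of a leaf is its label. For any other node, $\mathcal A(v)=\mathcal A(u)$, where $u$ is the child that maximizes $\langle\mathcal A(u),\mathbf q_v\rangle$. Ties go to the leftmost child.

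**Definition 3.1.** A **CRQ program** on inputs $x_1,\dots,x_n$ is a tree in which each label is a function of at most one input symbol. It **computes** a function $f$ if $f(x)$ is a function of the answer at the root.

Inputs may be read any number of times, by leaves and by internal nodes. YAB's translation of a Boolean formula is a CRQ program. So is any fixed tree whose labels are regarded as the inputs. In the lower bounds, the inputs are bits.

### 3.2 Argmax formulas

Our main lower bound holds in a stronger model.

**Definition 3.2.** An **argmax formula** is a tree in which each node $v$ reads one input bit and has a value $f_v(x)$ in an arbitrary set. The value of a leaf is a function of its bit.

An internal node has, for each value of its bit, a linear order on the pairs (child, possible value of that child). It **selects** the largest of the pairs $(u,f_u(x))$ supplied by its children. Its value is an arbitrary function of its bit and the selected pair.

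A node can be viewed as one hard attention head over its children, followed by an unrestricted MLP. Every CRQ program on bits is an argmax formula: order the pairs by inner product, and then by the position of the child.

### 3.3 Spectral sensitivity

An *edge* of the cube $\{0,1\}^n$ is a pair $\{x,y\}$ that differs in one bit. For a function $f$ on the cube, let $A_f$ be the adjacency matrix of the edges with $f(x)\ne f(y)$. The *spectral sensitivity* of $f$ is the operator norm $\lambda(f)=\|A_f\|$.

The average degree of this graph is the *average sensitivity* $I(f)$, and $I(f)\le\lambda(f)$. Applying a function to the output of $f$ can only delete edges, so it cannot increase $\lambda$. Parity has $\lambda=n$.

## 4 Shallow CRQs Must Be Large

Any tree of size $S$ whose nodes each read one bit has $\lambda\le S$, and with addition nodes the sensitivities of the children add up exactly. We show that argmax nodes must lose part of this sum, and then that shallow trees incur the loss many times.

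### 4.1 The lighter child is discounted

Like YAB's memory rank, the following quantity depends only on the tree and treats the two children asymmetrically.

**Definition 4.1 (Discounted size).** Let $\rho=0.999$. For a node $v$ of a binary tree, define
$$\Phi(v)=1+\Phi_{\max}+\rho\,\Phi_{\min},$$
where $\Phi_{\max}\ge\Phi_{\min}$ are the discounted sizes of its children, and a missing child counts as $0$.

**Theorem 4.2.** *Every node $v$ of a binary argmax formula satisfies $\lambda(f_v)\le2\Phi(v)$.*

The proof is in Appendix A.2. The idea is to examine three subtrees at once. Suppose that subtrees 1 and 2 meet at a node $w$, and that the result meets subtree 3 at a higher node $v$. A change in one subtree can pass through a node only if that side is selected before or after the change. For nothing to be lost on either side, almost every change must therefore reverse the selection.

Now ask, for each of the two candidates at $w$, whether it would win at $v$. Changing the selected candidate hands $w$ to the other one, and must also reverse the outcome at $v$. So exactly one of the two candidates would win at $v$. Changing subtree 3 must reverse the outcome too, so it must exchange the fates of the candidates. This is impossible, because $v$ ranks them in a fixed order. Lemma A.1 makes this argument quantitative using a table of twelve weights.

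The linear order is essential. Suppose that a node could select a child by an arbitrary rule, and let each answer record the leaf it came from. Let a leaf represent its input bit, and let an internal node represent $0$ if it selects its left child and $1$ otherwise. Selecting the left child exactly when the two children represent the same bit computes parity with size $2n-1$ and depth $\lceil\log n\rceil$.

### 4.2 Small depth forces many discounts

Write
$$\delta(S,D)=\frac{1}{6000\,\log\left(2+D/\log S\right)}.$$

**Theorem 4.3.** *Let $S\ge2$. If $f$ is computed by an argmax formula of size at most $S$ and depth at most $D$, with arbitrary degrees, then $\lambda(f)\le5\,S^{1-\delta(S,D)}$.*

The proof is in Appendix A.3. It uses the fact that a shallow tree has room for only a few nodes that are discounted a small number of times.

**Corollary 4.4.** *Let $n\ge2$ and $\delta=\delta(n,D)$. The following hold for argmax formulas of depth at most $D$ on $n$ bits, and hence for CRQ programs of any vocabulary and dimension.*

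1. *Computing $x_1+\dots+x_n \bmod p$, for any $p\ge2$, requires size at least $n^{1+\delta}/5$.*
2. *Computing majority, for odd $n$, requires size at least $n^{1+\delta}/10$.*
3. *A Boolean function computed with size at most $n^{1+\delta/2}$ agrees with parity on at most a $\frac12+2n^{-\delta/4}$ fraction of the inputs.*

## 5 Balancing at the Optimal Cost

The proofs for this section are in Appendix B.

### 5.1 CRQs can look up a table

Let $\Sigma$ be a set of size $K$. We work in dimension $K(K+1)$, with basis vectors $\mathbf e_{b,t}$ for $b\in\Sigma$ and $t\in\Sigma\cup\{*\}$. Call a CRQ program *standard* if its answer always has the form $\mathbf e_{b,*}$, which we read as $b$. Write $|F|$ for the size of a program $F$.

**Lemma 5.1.** *Let $F$ and $G_a$, for $a\in\Sigma$, be standard programs. There is a standard program for $x\mapsto G_{F(x)}(x)$ of size at most $|F|+\sum_a|G_a|+5K^2$. Its depth exceeds the largest of their depths by at most $3K^2$. The new labels are constant and have entries in $\{0,1,2\}$.*

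The point is that $F$ is used only once. Take $\Sigma=\mathbb Z_p$, let $F$ compute a partial sum, and let $G_a$ be a leaf with value $a+x_i$. Repeating this step gives a CRQ program of size $O(p^2n)$ for $x_1+\dots+x_n\bmod p$. Its depth is linear in $n$.

### 5.2 Trading size for depth

**Theorem 5.2.** *For every $\Gamma$ and $d$ there are $\Gamma'$, $d'$ and $C$ with the following property. Let $k\ge4$ and $S\ge2$. Any function computed by a CRQ program of size $S$ over $\Gamma^d$ is computed by a CRQ program over $(\Gamma')^{d'}$ of size at most $C\,S^{1+C/\log k}$ and depth at most $Ck\log S$.*

We cut the tree into $O(k)$ small pieces, each of which receives at most one answer from below. Each piece is solved recursively for every answer it might receive, and Lemma 5.1 selects the relevant copy. Each round of recursion multiplies the size by a constant, and there are $O(\log S/\log k)$ rounds.

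Applying this to the linear-size program above matches the lower bound.

**Theorem 5.3.** *For every $p\ge2$ there is a constant $C$ with the following property. Let $n\ge2$, $D\ge C\log n$ and $R=2+D/\log n$. The minimum size $S$ of a CRQ program of depth at most $D$ for $x_1+\dots+x_n\bmod p$ satisfies*
$$\tfrac15\,n^{1+1/(6000\log R)}\;\le\;S\;\le\;C\,n^{1+C/\log R}.$$
*The lower bound allows any vocabulary and dimension. In the upper bound, both depend only on $p$.*

Since this function has a CRQ program of size $O(n)$, no method of balancing CRQs improves on Theorem 5.2 by more than the constants. The theorem also shows that the smallest product of size and depth is $n\cdot2^{\Theta(\sqrt{\log n})}$. This product counts the hidden vectors computed by YAB's deep transformer.

## 6 A Superquadratic Lower Bound

The counting method of Nechiporuk [1966] applies to many kinds of gates, but cannot prove more than a quadratic bound. Theorem 4.3 lets us go further for CRQs, using the function and proof scheme of Andreev [1987].

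Let $n=2^k$. The input consists of the truth table of a function $\tau:\{0,1\}^k\to\{0,1\}$ and $k$ blocks of $n$ bits, for a total of $N=n(k+1)$ bits. Andreev's function applies $\tau$ to the parities of the $k$ blocks.

**Theorem 6.1.** *For every constant $A$ there is $\eta>0$ such that, for large $N$, every CRQ program of depth at most $A\log N$ for Andreev's function has size at least $N^{2+\eta}$. This holds for any vocabulary and dimension.*

The proof is in Appendix C. Because small subtrees have low sensitivity, a random restriction usually makes such a subtree constant even when it still reads a free variable. The program therefore shrinks faster than its number of variables.

## 7 Discussion and Future Work

YAB found trade-offs between architectures for answering a given question. We have shown that there is also a trade-off in posing the question. For parity, a tree that is short for their chain of thought is polynomially deep for their transformer, and a tree of logarithmic depth is longer by a polynomial factor. Larger embeddings and stronger MLPs at the nodes do not help, since the obstruction comes from ranking candidates by a score.

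Several questions remain. First, our constants are small and have not been optimized. On complete binary trees, the best possible growth of sensitivity per level lies between $\sqrt2$, which Boolean formulas attain, and $1.999$. What is its value? Second, do CRQs of logarithmic depth also have polynomially sublinear approximate degree? Third, we determined the cost of eliminating addition nodes, but not of eliminating arbitrary operators from general CRQs. Finally, our results do not settle YAB's question of whether $o(n)$ CoT tokens suffice, since a chain of thought may handle several nodes in one token.

## A Proofs from Section 4

### A.1 Three subtrees cannot all be fully sensitive

Fix a binary argmax formula whose root has value $f$. Let $P$ be a set of nodes that contains the root and is closed under taking parents. An *exit* is a node outside $P$ whose parent is in $P$. The value $f$ is determined by the values of the exits and the bits read by nodes of $P$.

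An edge $\{x,y\}$ of the cube is *pure for the exit $u$* if:

- the flipped bit is not read by any node of $P$;
- $u$ is the only exit whose value differs between $x$ and $y$;
- $f(x)\ne f(y)$.

Along such an edge, each node of $P$ that is not an ancestor of $u$ keeps its value and its selection. Every ancestor of $u$ changes its value, since otherwise the root would not change. This has the following consequence.

$(\star)$ Every proper ancestor of $u$ selects its child toward $u$ on at least one of $x$ and $y$.

Indeed, otherwise it would select its other child on both inputs, and its value would not change.

Let $B_u$ be the adjacency matrix of the edges that are pure for $u$. We have $0\le B_u\le A_{f_u}$ entrywise, so $\|B_u\|\le\lambda(f_u)$. Fix positive numbers $\Lambda_u\ge\lambda(f_u)$.

**Lemma A.1.** *For any three distinct exits $u_1,u_2,u_3$ and any nonnegative unit vector $\mathbf z$,*
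$$\sum_{i=1}^3\frac{\mathbf z^\top B_{u_i}\mathbf z}{\Lambda_{u_i}}\le2.96 .$$

*Proof.* No exit is an ancestor of another, and the tree is binary. We can therefore number the exits so that the lowest common ancestor $w$ of $u_1,u_2$ lies strictly below the lowest common ancestor $v$ of all three. Let $w_1,w_2$ be the children of $w$ toward $u_1,u_2$. Let $v'$ and $v''$ be the children of $v$ toward $w$ and $u_3$, respectively.

For an input $x$, let $s(x)\in\{1,2\}$ be the index of the child that $w$ selects. For $i\in\{1,2\}$, evaluate the formula with $w$ forced to select $w_i$ and all other nodes acting as usual. Set $r_i(x)=+$ if $v$ then selects $v'$, and $r_i(x)=-$ otherwise.

The *state* of $x$ is the pair of signs $(r_{s(x)}(x),\,r_{3-s(x)}(x))$. Its first sign is $+$ exactly when $v$ selects $v'$ in the true evaluation. Define integers $g_1(x),g_2(x),g_3(x)$ by the following table, and let $t=1.08$.

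| State | $g_{s(x)}$ | $g_{3-s(x)}$ | $g_3$ | $t^{g_1}+t^{g_2}+t^{g_3}$ |
|---|---|---|---|---|
| $++$ | $1$ | $-1$ | $-1$ | $<2.932$ |
| $+-$ | $3$ | $-1$ | $-4$ | $<2.921$ |
| $-+$ | $1$ | $-3$ | $1$ | $<2.954$ |
| $--$ | $-3$ | $-3$ | $4$ | $<2.949$ |

We claim that $g_i(x)+g_i(y)\ge0$ on every edge $\{x,y\}$ that is pure for $u_i$.

**Edges pure for $u_1$.** When $w$ is forced to select $w_2$, the value of $u_1$ has no effect at $v$. Hence $r_2(x)=r_2(y)$. By $(\star)$ at $v$, at least one endpoint has first sign $+$. By $(\star)$ at $w$, we may assume that $s(x)=1$. There are two cases.

- If $s(y)=1$, both states have the same second sign, namely $r_2$. If it is $+$, the sum is $1+1$. If it is $-$, one state is $+-$, and the sum is at least $3-3$.
- If $s(y)=2$, the second sign of $x$ and the first sign of $y$ both equal $r_2$. If it is $+$, the sum is $1-1$. If it is $-$, the first sign of $x$ must be $+$, and the sum is $3-3$.

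**Edges pure for $u_2$.** The argument is symmetric.

**Edges pure for $u_3$.** Here $s$ is unchanged, as are the order at $v$ and the values of $v'$ in the two forced evaluations. Let $a$ and $b$ be the pairs that $v'$ supplies to $v$ when $w$ is forced to select $w_s$ and $w_{3-s}$, respectively.

In state $+-$, the pair supplied by $v''$ lies below $a$ and above $b$, so $a>b$. Similarly, state $-+$ implies $b>a$. Thus the edge does not join these two states.

By $(\star)$ at $v$, some endpoint has first sign $-$. If its state is $--$, the sum is at least $4-4$. If its state is $-+$, the other state is not $+-$, and the sum is at least $1-1$. This proves the claim.

Now define $\mathbf z_i(x)=t^{g_i(x)/2}\,\mathbf z(x)$. By the claim and nonnegativity,
$$\mathbf z^\top B_{u_i}\mathbf z\;\le\;\mathbf z_i^\top B_{u_i}\mathbf z_i\;\le\;\Lambda_{u_i}\sum_x t^{g_i(x)}\,\mathbf z(x)^2 .$$
Divide by $\Lambda_{u_i}$, sum over $i$, and use the last column of the table. ∎

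**Lemma A.2.** *Let $c=1/150$. Then*
$$\lambda(f)\le|P|+(1-c)\sum_u\Lambda_u+2c\max_u\Lambda_u,$$
*where $u$ ranges over the exits, and an empty maximum is $0$.*

*Proof.* Let $M$ be the adjacency matrix of the edges whose flipped bit is read in $P$. These edges form at most $|P|$ perfect matchings, so $\|M\|\le|P|$. Any other edge that changes $f$ either changes at least two exits or is pure for one. Hence, entrywise,
$$A_f\le M+\tfrac12\sum_u\left(A_{f_u}+B_u\right).$$
Choose a nonnegative unit vector $\mathbf z$ with $\mathbf z^\top A_f\mathbf z=\lambda(f)$. Then
$$\lambda(f)\le|P|+\tfrac12\sum_u\left(\Lambda_u+\mathbf z^\top B_u\mathbf z\right).$$
Since $2.96/3=1-2c$, Lemma A.1 shows that all but at most two exits satisfy $\mathbf z^\top B_u\mathbf z\le(1-2c)\Lambda_u$. For the exceptions, use $\mathbf z^\top B_u\mathbf z\le\Lambda_u$. ∎

### A.2 Proof of Theorem 4.2

At each node with two children, call the child with smaller $\Phi$ *light*, breaking ties arbitrarily. We use induction on the size, and take $v$ to be the root. Let $\ell(w)$ count the light nodes on the path from $v$ to $w$, excluding $v$ and including $w$.

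Let $P=\{w:\Phi(w)>\Phi(v)/8\}$. This set contains $v$ and is closed under taking parents. Every exit $u$ has $\Phi(u)\le\Phi(v)/8$.

Passing to a light child divides $\Phi$ by at least $1+\rho$, and $(1+\rho)^4>8$. Therefore $\ell\le3$ on $P$, and $\ell\le4$ at the exits. Unrolling Definition 4.1 gives
$$\Phi(v)=\sum_{w\in P}\rho^{\ell(w)}+\sum_u\rho^{\ell(u)}\Phi(u)\;\ge\;\rho^4\Big(|P|+\sum_u\Phi(u)\Big).$$
By induction, we may apply Lemma A.2 with $\Lambda_u=2\Phi(u)$. Since $1\le2(1-c)$,
$$\lambda(f_v)\le2(1-c)\Big(|P|+\sum_u\Phi(u)\Big)+\frac c2\,\Phi(v)\le2\Phi(v)\left(\frac{1-c}{\rho^4}+\frac c4\right).$$
The last factor is less than $0.9974+0.0017<1$. ∎

### A.3 Proof of Theorem 4.3

We first reduce the degrees without multiplying the depth by a logarithm.

**Lemma A.3.** *An argmax formula of size $S$ and depth $D$ has an equivalent binary argmax formula of size at most $2S$ and depth at most $2D+\log S$. The same holds for CRQ programs, with the same vocabulary and dimension.*

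*Proof.* We use the following result of Gilbert and Moore [1959]. For positive $p_1,\dots,p_r$ with sum at most $1$, there is a binary tree with $r$ leaves and $r-1$ internal nodes whose $i$-th leaf from the left has depth at most $\log(1/p_i)+2$.

Let $S_v$ be the size of the subtree at $v$. Replace each node $v$ with children $u_1,\dots,u_r$, where $r\ge3$, by such a tree with $p_i=S_{u_i}/S_v$. Each new node reads the bit of $v$, compares pairs in the order of $v$, and passes the larger pair up. The topmost one then applies the output function of $v$. In a CRQ program, simply give every new node the label of $v$.

The size at most doubles. Along a path from the root, the bounds $\log(S_v/S_{u_i})+2$ sum to at most $\log S+2D$. ∎

Apply the lemma and let $R=2+D/\log S$. The resulting depth $D'$ satisfies $D'+1\le2R\log S$. Set $y=1/(8R)$, and define $\epsilon\in(0,1)$ by $y^\epsilon=\rho$.

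Define $\ell$ as in Appendix A.2. Each node has at most one light child and at most one other child. Hence
$$\sum_w y^{\ell(w)}\le\sum_{i=0}^{D'}(1+y)^i\le\frac{e^{y(D'+1)}}{y}\le\frac{e^{(\log S)/4}}{y}\le\frac{\sqrt S}{y}.$$
By Hölder's inequality,
$$\Phi(\mathrm{root})=\sum_w\big(y^{\ell(w)}\big)^\epsilon\le(2S)^{1-\epsilon}\left(\frac{\sqrt S}{y}\right)^{\epsilon}\le\frac2\rho\,S^{1-\epsilon/2}.$$
Since $R\ge2$,
$$\frac\epsilon2=\frac{\log(1/\rho)}{2\log(8R)}\ge\frac{0.00144}{8\log R}\ge\delta(S,D).$$
Theorem 4.2 and $4/\rho<5$ complete the proof. ∎

### A.4 Proof of Corollary 4.4

The sum modulo $p$ changes along every edge, so $\lambda=n$. For majority, the edges between the two middle layers form a regular graph of degree $(n+1)/2$, so $\lambda\ge n/2$.

Both functions depend on every bit. The size $S$ is therefore at least $n$, and $\delta(S,D)\ge\delta$. Theorem 4.3 gives $S=S^{\delta}S^{1-\delta}\ge n^\delta\lambda/5$, which proves parts 1 and 2.

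For part 3, apply Theorem 4.3 with $S=n^{1+\delta/2}$ to the computed function $g:\{0,1\}^n\to\{\pm1\}$. This gives $I(g)\le\lambda(g)\le5n^{1-\delta/2}$. The Fourier identity $I(g)=\sum_J|J|\,\hat g(J)^2$ implies $\hat g([n])^2\le5n^{-\delta/2}$. The fraction of inputs on which $g$ agrees with parity is $(1+\hat g([n]))/2$. ∎

## B Proofs from Section 5

### B.1 Proof of Lemma 5.1

Let $X$ and $Y$ be disjoint sets of basis vectors. Consider a node whose first child answers with a basis vector and whose second child always answers in $Y$. Give it the label with entries $0$ on $X$, $1$ on $Y$, and $2$ elsewhere. We call this an *override*. It returns the second answer if the first lies in $X$, and it returns the first answer if that lies outside $X\cup Y$.

Suppose that $X=\{\mathbf e\}$, $Y=\{\mathbf e'\}$, and the second child is a constant leaf. Then the override *renames* $\mathbf e$ to $\mathbf e'$ and fixes every other basis vector, including $\mathbf e'$. A renaming adds two nodes and one level.

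The construction has three steps.

1. On top of each $G_a$, rename $\mathbf e_{b,*}$ to $\mathbf e_{b,a}$ for every $b$.
2. Starting from $F$, apply one override for each $a\in\Sigma$ in turn. It uses $X=\{\mathbf e_{a,*}\}$ and $Y=\{\mathbf e_{b,a}:b\in\Sigma\}$, and its second child is the renamed $G_a$.
3. Rename $\mathbf e_{b,a}$ to $\mathbf e_{b,*}$ for all $a,b\in\Sigma$.

Suppose that $F(x)=a$ and $G_a(x)=b$. During step 2, the running answer is $\mathbf e_{a,*}$ until the override for $a$, which replaces it by $\mathbf e_{b,a}$. Both vectors lie outside $X\cup Y$ for every other override. Step 3 then produces $\mathbf e_{b,*}$.

We added $2K^2+K+2K^2\le5K^2$ nodes and at most $2K+K^2\le3K^2$ levels. ∎

### B.2 Proof of Theorem 5.2

Let $\Sigma=\Gamma^d$ and $K=|\Sigma|$. A program over $\Sigma$ can be made standard without changing its tree. Replace a leaf label $a$ by $\mathbf e_{a,*}$, and an internal label $\mathbf q$ by $\sum_{a\in\Sigma}\langle a,\mathbf q\rangle\,\mathbf e_{a,*}$. We call this the *direct translation*. Let $\Gamma'$ consist of these inner products and $0,1,2$, and let $d'=K(K+1)$.

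Put $C_0=30K^2$. We prove the following by induction on $j\ge0$.

**Claim.** *Every binary program over $\Sigma$ of size $S\le k(k/2)^j$ has a standard equivalent of size at most $C_0^jS$ and depth at most $C_0k(j+1)$.*

If $S\le k$, the direct translation suffices. So suppose that $S>k$, and hence $j\ge1$.

**Cutting the tree.** Repeatedly mark a lowest node whose remaining subtree has at least $S/k$ nodes, and set that subtree aside. This marks at most $k$ nodes. Also mark all lowest common ancestors of marked nodes, for a total of at most $2k$.

Call the connected components of unmarked nodes *pieces*. Each piece has fewer than $S/k$ nodes. Its top node is the root or a child of a marked node, so there are at most $4k+1$ pieces. At most one marked node has its parent in a given piece, because the lowest common ancestor of two such nodes would lie in the piece.

**Solving the pieces.** A piece with no marked child is already a program. If a piece $Q$ has a marked child, let $Q[a]$ be the program obtained by putting a constant leaf $a\in\Sigma$ in place of that child.

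All these programs have size at most $S/k+1\le2S/k\le k(k/2)^{j-1}$. Their total size is at most $2KS$. Replace each by the standard program given by induction.

**Reassembling.** Work up the original tree, translating marked nodes directly. For a piece with no marked child, use its replacement. For a piece $Q$ with a marked child, apply Lemma 5.1. Take $F$ to be the program already built for that child, and $G_a$ to be the replacement of $Q[a]$.

Each program built along the way is used once. Since $k<S$, the total size is at most
$$2KS\,C_0^{j-1}+2k+5K^2(4k+1)\le C_0^jS.$$
The depth is at most
$$C_0kj+2k+3K^2(4k+1)\le C_0k(j+1).$$
This proves the claim.

For a general program, first apply Lemma A.3, and then apply the claim with $j=\lfloor\log(2S)/\log(k/2)\rfloor$. Since $k\ge4$, we have $j\le2\log(2S)/\log k$. The size is at most $(2S)^{1+2\log C_0/\log k}$, and the depth is at most $3C_0k\log S$. ∎

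### B.3 Proof of Theorem 5.3

The lower bound is Corollary 4.4, applied with the inputs restricted to $\{0,1\}$.

For the upper bound, Section 5.1 gives a program of size $O(p^2n)$ with vocabulary $\{0,1,2\}$ and dimension $p(p+1)$. By Theorem 5.2, there is $C_1=C_1(p)$ such that every $k\ge4$ yields size at most $C_1n^{1+C_1/\log k}$ and depth at most $C_1k\log n$.

For $D\ge4C_1\log n$, take $k=D/(C_1\log n)$. Then $R=2+C_1k$, so $\log R=O(\log k)$, with a constant that depends only on $p$. ∎

## C Proof of Theorem 6.1

Take a program for Andreev's function. We may assume that its size is at most $N^3$. By Lemma A.3, we may also assume that it is binary, with size $S$ and depth at most $D=(2A+3)\log N$. Constants below depend only on $A$. The function depends on all its inputs, so $S\ge n$.

**A hard truth table.** Consider any binary CRQ program of size $s\le n$ and depth at most $D$ on $k=\log n$ bits. Call a pair (leaf, value of its bit) a *candidate*. Every answer is the label of a candidate. A Boolean function computed by the program is determined by:

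- the tree, and the bit read by each node;
- for each node and each value of its bit, the order of the candidates below it, by inner product and then by leaf position;
- one output bit for each candidate.

Each leaf lies below at most $D$ nodes. This description therefore takes $O(s\log^2n)$ bits, whatever the vocabulary and dimension. There are $2^n$ functions on $k$ bits, so some $\tau$ requires size $\Omega(n/\log^2n)$ at depth $D$.

Now suppose that a binary program of depth at most $D$ computes $\tau$ and has $t$ nonconstant labels. The paths from these nodes to the root contain at most $t(D+1)$ nodes. Every subtree hanging off these paths is constant and can be replaced by a leaf. The size is then at most $2t(D+1)+1$, so
$$t=\Omega(n/\log^3n).\tag{1}$$
Fix this $\tau$ as the truth table in our program.

**A random restriction.** Choose all $kn$ block bits uniformly at random. Independently, make one uniformly chosen bit in each block free. Each bit is free with probability $1/n$, and two distinct bits are both free with probability at most $1/n^2$. The restricted program computes $\tau$ up to negations of its inputs. So (1) applies to it, and to any simplification of it that does not increase the depth.

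Let $m=\sqrt n$. Call a node *large* if its subtree has more than $m$ nodes. Subtrees at the same depth are disjoint, so there are at most $(D+1)S/m$ large nodes. The other nodes form at most $2(D+1)S/m$ maximal *small* subtrees.

If a small subtree reads at most one distinct free bit, replace it by a leaf labeled with its answer. The remaining nonconstant labels are of three kinds.

1. *Large nodes.* The expected number that read a free bit is at most $(D+1)S/(mn)$.

2. *Nodes in small subtrees that were not replaced.* Such a node reads a free bit, and its subtree reads another one. For a given node, this has probability at most $m/n^2$. The expected number is at most $Sm/n^2$.

3. *New leaves.* The leaf replacing a subtree $u$ is nonconstant only if flipping some free bit changes $f_u$ at the sampled input. This has probability at most $I(f_u)/n$. Since $D=O(\log m)$, Theorem 4.3 gives $I(f_u)\le5m^{1-\delta}$ for a constant $\delta\in(0,1)$. The expected number is at most $10(D+1)S\,m^{-\delta}/n$.

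The expected total is $O(S\,n^{-1-\delta/2}\log n)$. Comparing with (1) gives $S=\Omega(n^{2+\delta/2}/\log^4n)$. Since $N=n(1+\log n)$, the theorem follows with $\eta=\delta/4$. ∎
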